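# Sharp Limits on Low-Rank Compression for Preconditioned SPA under Column-Wise Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned successive projection algorithm (PSPA) compresses a noisy separable matrix with $m$ columns to $k$ rows and then selects $k$ columns. The original compression is a truncated SVD. Mizutani and Tanaka replaced it by $q$ power steps started from the columns chosen by SPA, and proved robustness when the noise matrix is small in spectral norm. We determine how far such guarantees extend to the noise model of SPA itself, in which each column is perturbed by at most $\epsilon$ times the smallest singular value of the basis. For $k\ge2$ and $m\ge12k$, we obtain two worst-case thresholds up to constant factors.

For bases of bounded condition number, the threshold of their algorithm is $(km^q)^{-1/(2q+2)}$, which falls as $q$ grows. Among all rank-$k$ orthogonal projections whose spectral error is within a factor $\alpha$ of the best, the largest attainable threshold is
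$$\min\Bigl\{k^{-1/2},\ \max\bigl\{m^{-1/2},\ ((\alpha^2-1)/(km))^{1/4}\bigr\}\Bigr\},$$
with no restriction on the conditioning. The SVD therefore has threshold $m^{-1/2}$, while any fixed loss of accuracy permits $(km)^{-1/4}$ and no more.

## 1 Introduction

A matrix $A\in\mathbb R^{d\times m}$ is *noisy separable* with factorization rank $k$ if
$$A=FW+N,\qquad W=[I,H]\Pi\in\mathbb R^{k\times m}_+. \tag{1}$$
Here the basis $F\in\mathbb R^{d\times k}$ has rank $k$, every column of $H$ has sum at most one, and $\Pi$ is a permutation matrix. The columns of $F$ are called *endmembers*. Separable nonnegative matrix factorization asks for $k$ columns of $A$ that are close to them. We say that $A$ has *noise level* $\epsilon>0$ if
$$\|n_i\|\le\epsilon\,\sigma_{\min}(F)\qquad(i=1,\dots,m). \tag{2}$$

The successive projection algorithm (SPA) tolerates a noise level of order $1/(\kappa^2\sqrt k)$, where $\kappa$ is the condition number of $F$ [4]. This level does not depend on $m$. Preconditioning by a minimum-volume ellipsoid removes the dependence on $\kappa$ [5], but it requires a matrix with exactly $k$ rows. PSPA therefore first replaces $A$ by $Q^\top A$, where $Q$ holds the top $k$ left singular vectors.

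Mizutani and Tanaka [7] proposed the cheaper compression in Algorithm 1. They showed that $\|A-QQ^\top A\|<1.00003\,\sigma_{k+1}(A)$ when $q\ge1$ and $\|N\|$ is at most a small multiple of $\sigma_{\min}(F)/(\kappa^2\sqrt k)$. They deduced robustness from this accuracy. In experiments with isotropic Gaussian noise, they also found that recovery improves as $q$ grows.

> **Algorithm 1** (Modified PSPA [7]). Input: $A$, $k$ and an integer $q\ge0$.
> 1. Run SPA on $(A,k)$ to obtain an index set $\mathcal I_0$.
> 2. Let $Q$ be an orthonormal basis for the range of $(AA^\top)^qA(\mathcal I_0)$.
> 3. *(Selection phase.)* Put $P=Q^\top A$. Find the $L\succ0$ that maximizes $\det L$ subject to $p_i^\top Lp_i\le1$ for all $i$. Return the output of SPA on $(L^{1/2}P,k)$.

Under (2), the norm $\|N\|$ can be as large as $\epsilon\sqrt m\,\sigma_{\min}(F)$. The guarantees for PSPA [6] and Algorithm 1 [7] then cover only $\epsilon=O((km)^{-1/2})$, even when $\kappa=1$. The dependence on $m$ is pointed out as a weakness in [6], and it matters because $m$ counts pixels or documents. We ask how much of this loss is real, both for Algorithm 1 and for any method that selects from an accurate rank-$k$ projection in the same way.

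### 1.1 Our Results and Contributions

Our first contribution is the exact order of the noise threshold of Algorithm 1 for bounded $\kappa$ (Theorem 2). It is a weighted geometric mean of $k^{-1/2}$ and $m^{-1/2}$, with weights $1/(q+1)$ and $q/(q+1)$. In the worst case under (2), power steps reduce robustness.

Our second contribution is a lower bound for all compressions (Theorem 3(b)). Call a matrix $Q$ with $k$ orthonormal columns *$\alpha$-accurate* if
$$\|A-QQ^\top A\|\le\alpha\,\sigma_{k+1}(A).$$
We construct a single matrix on which the selection phase misses an endmember for *every* $\alpha$-accurate $Q$ and every way of breaking ties. The bound therefore covers randomized methods, and even methods that know $F$.

Our third contribution is a damped power step that attains this bound (Theorem 3(a)).

The table gives the resulting orders for $k\ge2$ and $m\ge12k$.

| Compression | Level covered by [6, 7] | Threshold |
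|---|---|---|
| Truncated SVD | $(km)^{-1/2}$ | $m^{-1/2}$ |
| Algorithm 1, with $q\ge1$ and bounded $\kappa$ | $(km)^{-1/2}$ | $(km^q)^{-1/(2q+2)}$ |
| Best $2$-accurate compression | $(km)^{-1/2}$ | $(km)^{-1/4}$ |

It is well known that many small perturbations can hide a rare direction from the SVD; see, for instance, [1]. Defeating all accurate compressions is harder, because they are free to tilt toward the rare endmember. In our example, the greedy choices of SPA cancel whichever tilt has been chosen.

Sections 2 and 3 collect notation and earlier results. Section 4 states the theorems. Section 5 proves the guarantees, Section 6 constructs the examples, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Notation and Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The $i$th column of $A$ is $a_i$, and $A(\mathcal I)$ consists of the columns indexed by $\mathcal I$. Unit vectors are written $e_i$. We set $\sigma_{k+1}(A)=0$ if $\min\{d,m\}=k$. Throughout, $k\ge2$, arithmetic is exact, and the constants in $O(\cdot)$ are absolute.

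Let $\mathcal I^*$ be an ordered index set with $W(\mathcal I^*)=I$. For a set $\mathcal I$ of $k$ indices, define
$$\operatorname{err}(\mathcal I)=\min\ \max_j\|w_{i_j}-e_j\|,$$
where the minimum is over the orderings $i_1,\dots,i_k$ of $\mathcal I$. In a minimizing order, the usual basis error satisfies
$$\|a_{i_j}-f_j\|\le\sigma_{\max}(F)\operatorname{err}(\mathcal I)+\epsilon\,\sigma_{\min}(F).$$
We say that $\mathcal I$ *recovers the basis* if $\operatorname{err}(\mathcal I)\le1/10$. It *misses $f_k$* if the $k$th entry of $w_i$ is at most $1/16$ for all $i\in\mathcal I$.

### 2.2 Minimum-Volume Ellipsoids

**Lemma 1** (John's conditions; see [9, Chapter 2]). *Let $P\in\mathbb R^{k\times m}$ have rank $k$. The optimal $L$ in the selection phase exists and is unique. A feasible $L$ is optimal if and only if*
$$L^{-1}=\sum_iu_ip_ip_i^\top$$
*for weights $u_i\ge0$ that vanish unless $p_i^\top Lp_i=1$. Such weights sum to $k$.*

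We use two consequences.

First, $L$ depends continuously on $P$. This follows from uniqueness, because the feasible sets are locally uniformly bounded, and a feasible matrix stays feasible for nearby $P$ after scaling by a factor close to one.

Second, replacing $P$ by $GP$ with $G$ nonsingular leaves $P^\top LP$ unchanged. Since SPA depends only on the Gram matrix of its input, **the selection phase has the same possible runs on $P$ and on $GP$.**

## 3 SPA and PSPA

### 3.1 SPA

The *residual* of a column is its distance from the span of the columns already chosen. In each of its $k$ steps, SPA chooses a column of largest residual.

**Theorem 1** (Gillis and Vavasis [4], as stated in [7, Theorem 1]). *Let $A$ satisfy (1) and (2) with*
$$\epsilon<\min\Bigl\{\frac1{2\sqrt{k-1}},\frac14\Bigr\}\frac1{80\kappa^2+1}.$$
*Then the output of SPA can be ordered so that $\|a_{i_j}-f_j\|\le(80\kappa^2+1)\,\epsilon\,\sigma_{\min}(F)$ for all $j$.*

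### 3.2 PSPA

Gillis and Vavasis [5] analyze the selection phase for noise of order $k^{-3/2}$. We need the following wider range, which is proved in the Appendix.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that every column of $P-W$ has norm at most $\delta\le c_0/\sqrt k$. Then $P$ has rank $k$, and every output $\mathcal I$ of the selection phase on $P$ recovers the basis, with $\operatorname{err}(\mathcal I)=O(\delta)$.*

The earlier work closest to ours is the following.

- *(Spectral noise bounds [6, 7].)* Mizutani proves robustness of PSPA for $\|N\|\le\sigma_{\min}(F)/(1225\sqrt k)$. Remark 1 of [7] extends this, with other constants, to $2$-accurate approximations of rank $k$. Our Theorem 3 gives the limit of that approach under (2).
- *(Other preprocessing [3, 8].)* Gillis and Ma analyze approximate ellipsoids and prewhitening for $d=k$. Their SPA-based preconditioner keeps the noise threshold in Theorem 1, but makes no claim of spectral accuracy. Tepper and Sapiro compress by randomized subspace iteration.
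- *(Tightness of error bounds [2].)* Barbarino and Gillis show that the dependence on the conditioning in the error bounds of SPA and two preconditioned variants is tight. Our bounds concern the admissible noise level and the loss caused by compression.

## 4 Limits of Compression for PSPA

For an integer $q\ge0$ and a real $\alpha\ge1$, put $\beta=\sqrt{\alpha^2-1}$ and
$$\epsilon_q=(km^q)^{-1/(2q+2)},\qquad
\epsilon^*_\alpha=\min\Bigl\{k^{-1/2},\ \max\bigl\{m^{-1/2},\ (\beta^2/(km))^{1/4}\bigr\}\Bigr\}.$$
In both theorems, $c$ and $C$ are positive absolute constants.

**Theorem 2.** *Let $k\ge2$ and $q\ge0$.*

*(a) Let $A$ satisfy (1) and (2) with $\epsilon\le c\min\{\epsilon_q,\ 1/(\kappa^2\sqrt k)\}$. Then every output $\mathcal I$ of Algorithm 1 recovers the basis, and*
$$\operatorname{err}(\mathcal I)=O\bigl(\epsilon+\epsilon\,(9\epsilon\sqrt m)^q\bigr).$$

*(b) For every $m\ge12k$, there is a noisy separable $A\in\mathbb R^{(k+1)\times m}$, with $F\ge0$, $\kappa=1$ and noise level $C\epsilon_q$, on which every output of Algorithm 1 misses $f_k$.*

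The next algorithm attains the best threshold at a prescribed accuracy. Its first step is the semidefinite relaxation of subspace fitting studied in [10].

> **Algorithm 2** (Damped compression). Input: $A$, $k$ and $\alpha\ge1$.
> 1. Minimize $\max_i a_i^\top(I-X)a_i$ subject to $0\preceq X\preceq I$ and $\operatorname{tr}X=k$. Let $S$ hold $k$ leading orthonormal eigenvectors of a minimizer.
> 2. Let $V$ hold $k$ leading right singular vectors of $A$. Put $Z=AV$ and $\omega=\|A-AVV^\top\|$.
> 3. Compute a polar decomposition $Z^\top S=UJ$, with $U$ orthogonal and $J\succeq0$. Form $Y=ZU+\beta\omega S$.
> 4. Let $Q$ have $k$ orthonormal columns whose span contains the range of $Y$. Run the selection phase on $Q^\top A$.

For $\alpha=1$, this is the original PSPA.

**Theorem 3.** *Let $k\ge2$ and $\alpha\ge1$.*

*(a) The matrix $Q$ in Algorithm 2 is $\alpha$-accurate for every input. If $A$ satisfies (1) and (2) with $\epsilon\le c\epsilon^*_\alpha$, then every output recovers the basis, whatever the value of $\kappa$.*

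*(b) For every $m\ge12k$, there is a noisy separable $A\in\mathbb R^{(k+1)\times m}$, with $F\ge0$, $\kappa=1$ and noise level $C\epsilon^*_\alpha$, with the following property. For every $\alpha$-accurate $Q$, every output of the selection phase on $Q^\top A$ misses $f_k$.*

**Remark 1.** The examples have zero columns in $H$ and negative entries in $N$. Both are permitted by the robustness theorems of [4, 6, 7]. The examples do not contradict those theorems, whose noise bounds they exceed.

## 5 Robustness of the Compressions

In this section we normalize $\sigma_{\min}(F)=1$ and assume $\epsilon\le1/(400\sqrt k)$.

### 5.1 Reduction to the Norm of an Oblique Projection

We say that a matrix $S$ with $k$ orthonormal columns *fits* the basis if $\|(I-SS^\top)f_j\|\le3\epsilon$ for all $j$.

**Lemma 3.** *(a) If $\epsilon\le1/(400\kappa^2\sqrt k)$, then $A(\mathcal I_0)$ in Algorithm 1 has rank $k$, and an orthonormal basis for its range fits.*

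*(b) The matrix $S$ in Algorithm 2 fits.*

*Proof.* (a) Order $\mathcal I_0$ as in Theorem 1. The columns of $W(\mathcal I_0)-I$ have Euclidean norm at most $82\kappa^2\epsilon$, and hence $\ell_1$ norm at most $1/4$. The columns of $W(\mathcal I_0)^{-1}$ therefore have $\ell_1$ norm at most $4/3$. Both assertions now follow from
$$A(\mathcal I_0)W(\mathcal I_0)^{-1}=F+N(\mathcal I_0)W(\mathcal I_0)^{-1},$$
in which the last term has columns of norm at most $4\epsilon/3$.

(b) The orthogonal projector $X_0$ onto the range of $F$ is feasible and has value at most $\epsilon^2$. A minimizer $X$ thus satisfies $\|(I-X)^{1/2}f_j\|\le2\epsilon$ for all $j$. Since $X_0\preceq FF^\top$,
$$\operatorname{tr}\bigl((I-X)X_0\bigr)\le4k\epsilon^2\le1/2.$$
So the $k$ largest eigenvalues of $X$ sum to at least $k-1/2$, and every other eigenvalue is at most $1/2$. Hence $I-SS^\top\preceq2(I-X)$, which gives $\|(I-SS^\top)f_j\|\le2\sqrt2\,\epsilon$. ∎

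Suppose that $S$ fits. Put $\tilde F=SS^\top F$ and $\tilde N=A-\tilde FW$. Since $\|w_i\|_1\le1$ and $\|F-\tilde F\|\le3\sqrt k\,\epsilon$, we have
$$\|\tilde n_i\|\le4\epsilon,\qquad \|\tilde N\|\le4\epsilon\sqrt m,\qquad
\sigma_{\min}(\tilde F)\ge0.99,\qquad \|A(\mathcal I^*)-\tilde F\|\le0.01. \tag{3}$$

**Proposition 1.** *Let $S$ fit, and let $Y\in\mathbb R^{d\times k}$ be such that $Y^\top S$ is nonsingular. Put*
$$T=(Y^\top S)^{-1}Y^\top,\qquad\rho=\|T\|,$$
*and let $Q$ be an orthonormal basis for the range of $Y$. If $5\epsilon\rho\le c_0/\sqrt k$, then the selection phase on $Q^\top A$ recovers the basis, with error $O(\epsilon\rho)$.*

*Proof.* Since $TS=I$,
$$(S^\top F)^{-1}TA=W+(S^\top F)^{-1}T\tilde N.$$
The left side is a nonsingular matrix times $Q^\top A$. By (3), the last term has columns of norm at most $5\epsilon\rho$. Apply Lemma 2. ∎

### 5.2 Power Steps

The next bound does not involve the large singular values of $A$.

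**Proposition 2.** *If $S$ fits and $Y=(AA^\top)^qS$, then $Y^\top S$ is nonsingular and $\rho\le2+3(9\epsilon\sqrt m)^q$.*

*Proof.* The case $q=0$ is immediate, so let $q\ge1$. Put $K=AA^\top$ and $|x|_q=(x^\top K^qx)^{1/2}$. For $y$ in the range of $S$, (3) gives $\|A^\top y\|\ge\|A(\mathcal I^*)^\top y\|\ge0.98\|y\|$. Jensen's inequality then gives
$$|y|_q\ge0.98^q\|y\|. \tag{4}$$
Thus $S^\top K^qS\succ0$. The matrix $ST$ projects onto the range of $S$ orthogonally with respect to $|\cdot|_q$, so it does not increase this seminorm.

Let $\nu=4\epsilon\sqrt m$. Let $\mathcal U$ be the span of the left singular vectors of $A$ whose singular values exceed $2\nu$, and let $P_{\mathcal U}$ be the orthogonal projector onto it. Each $u\in\mathcal U$ equals $Av$ for some $v$ with $\|v\|\le\|u\|/(2\nu)$. Hence
$$\|(I-SS^\top)u\|\le\|\tilde Nv\|\le\|u\|/2.$$
It follows that $P_{\mathcal U}SS^\top$, as a symmetric operator on $\mathcal U$, is at least $\frac34I$.

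Given a unit vector $x$, we can therefore find $y$ in the range of $S$ with $\|y\|\le4/3$ and $x-y\perp\mathcal U$. By (4),
$$\|ST(x-y)\|\le0.98^{-q}|x-y|_q\le(2\nu/0.98)^q\|x-y\|\le\tfrac73(9\epsilon\sqrt m)^q.$$
Since $STy=y$, the bound follows. ∎

*Proof of Theorem 2(a).* Take $S$ from Lemma 3(a). If $c\le1/9$, then $\epsilon\le c\epsilon_q$ implies
$$\epsilon(9\epsilon\sqrt m)^q\le c(9c)^q\epsilon_q^{\,q+1}m^{q/2}\le c/\sqrt k.$$
Also $\epsilon\le c/\sqrt k$. For small $c$, Propositions 1 and 2 give the result. ∎

### 5.3 The Damped Step

**Proposition 3.** *Let $S$ and $V$ be any matrices with $k$ orthonormal columns, and define $\omega$, $Y$ and $Q$ from them as in Algorithm 2.*

*(a) We have $\|A-QQ^\top A\|\le\alpha\omega$.*

*(b) Suppose that $S$ fits. If $\omega\le1/2$, then $\rho\le2$. If $\omega>1/2$ and $\beta>0$, then $\rho\le1+8\epsilon\sqrt m/\beta$. In both cases $Y^\top S$ is nonsingular.*

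*Proof.* (a) Let $x$ be a unit vector with $Y^\top x=0$. Then $\|Z^\top x\|=\beta\omega\|S^\top x\|\le\beta\omega$. Hence
$$\|A^\top x\|^2=\|Z^\top x\|^2+\|(I-VV^\top)A^\top x\|^2\le(\beta^2+1)\omega^2.$$

(b) We have $Y^\top S=J+\beta\omega I$. When this matrix is nonsingular,
$$T^\top=S+(I-SS^\top)ZU(J+\beta\omega I)^{-1}. \tag{5}$$
By (3), $\|(I-SS^\top)Z\|\le4\epsilon\sqrt m$. This proves the assertion for $\omega>1/2$.

Now let $\omega\le1/2$. By (3), every unit vector in the range of $S$ is within distance $(\omega+0.01)/0.99<0.52$ of the range of $Z$. So $Z$ has rank $k$, and all principal angles between the two ranges are less than $\pi/4$. Consequently $J$ is nonsingular, and for all $x$,
$$\|(I-SS^\top)ZUx\|\le\|S^\top ZUx\|=\|Jx\|.$$
The last term of (5) therefore has norm at most $\|J(J+\beta\omega I)^{-1}\|\le1$. ∎

*Proof of Theorem 3(a).* In Algorithm 2 we have $\omega=\sigma_{k+1}(A)$, so accuracy follows from Proposition 3(a).

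For recovery, note that $S$ fits by Lemma 3(b), and that $\omega\le\|N\|\le\epsilon\sqrt m$. If $\epsilon\le c/\sqrt m$, then $\omega\le1/2$ and $\rho\le2$. Otherwise $\beta>0$ and $\epsilon^2\sqrt m/\beta\le c^2/\sqrt k$. In either case $\epsilon\rho\le(2c+8c^2)/\sqrt k$, and Proposition 1 applies for small $c$. ∎

**Remark 2.** The damped step can also be appended to Algorithm 1, with no semidefinite program. Take $S$ from SPA, let the range of $V$ contain that of $A^\top Q$ from Step 2, and set $\beta=1$. The spectral error grows by a factor of at most $\sqrt2$. For every $q$, the basis is then recovered up to noise level $c\min\{(km)^{-1/4},\,1/(\kappa^2\sqrt k)\}$. The additional work is $O(dmk)$ operations and the evaluation of $\omega$.

## 6 Lower Bounds

Put $r=k-1$. In the examples, $\mathbb R^{k+1}$ has unit vectors $e_0,e_1,\dots,e_k$, and
$$F=[e_1,\dots,e_k],\qquad v=r^{-1/2}(e_1+\dots+e_r).$$

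### 6.1 A Configuration That Steers SPA

Let $c_1,\dots,c_r,g,f$ be a basis of $\mathbb R^{k+1}$. Let $\|\cdot\|_*$ be the Euclidean norm in which $c_1,\dots,c_r,\sqrt r\,g,f$ are orthonormal. Let $b^0\in\mathbb R^r$ have all entries equal to $1/(4\sqrt r)$.

A line is *admissible* if it is spanned by a vector
$$z=f-\sum_{i=1}^rb_ic_i-tg\qquad\text{with}\quad\|b-b^0\|\le\frac18,\quad|t|\le\frac{\sqrt r}{16}. \tag{6}$$
We write $z^0$ for the vector with $b=b^0$ and $t=0$. For $s\in\{\pm1\}$, put $x_i^s=c_i+sg$.

The line will be the kernel of the compression, and $t$ measures its tilt. The next proposition handles all tilts up to order $\sqrt r$ at once. This is the source of the factor $k$ in $\epsilon^*_\alpha$.

**Proposition 4.** *For every $\xi>0$ there are $4r$ vectors $y_i^{s,s'}$, indexed by $1\le i\le r$ and $s,s'\in\{\pm1\}$, with $\|y_i^{s,s'}-x_i^s\|\le\xi$ and the following property.*

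*Let the columns of $A$ be the $6r$ vectors $x_i^s$ and $y_i^{s,s'}$, the vector $f$, and any further vectors of $\|\cdot\|_*$-norm at most $1/2$. Let the kernel of $G\in\mathbb R^{k\times(k+1)}$ be an admissible line. Then no run of the selection phase on $GA$ chooses the column $f$.*

We call the $6r$ vectors the *frame* and the further vectors *fillers*.

*Proof.* **Construction.** Put $\tau=r^{-1/2}$ and fix $\theta\in(1/2,1)$. The function
$$h(u)=\frac{1+\tau^2u}{1+\theta^2\tau^2u}$$
is strictly increasing for $u\ge0$. Choose positive numbers $\lambda_i$ such that
$$h(1)>\lambda_1^2>\dots>\lambda_r^2>h\bigl(1/(1+\tau^2)\bigr). \tag{7}$$
For $\eta>0$, set
$$y_i^{s,s'}=\lambda_i\,(c_i+s\theta g+s'\eta_if),\qquad\eta_i=\eta^{\,r+1-i}.$$
If $\theta$ is close enough to one, these vectors are within $\xi$ of $x_i^s$ for all small $\eta$. We fix such a $\theta$ and show that every sufficiently small $\eta$ has the stated property.

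**The ellipsoid.** Label the unit vectors of $\mathbb R^k$ as $e_0,\dots,e_r$. By the invariance in Section 2.2, we may assume
$$Gc_i=e_i,\qquad Gg=\tau e_0,\qquad Gf=\sum_ib_ie_i+t\tau e_0.$$
Condition (6) gives
$$\|b\|\le3/8,\qquad\|b\|_1\ge\sqrt r/8\ge2|t|,\qquad\|Gf\|\le0.4. \tag{8}$$
So the images of $f$ and of all fillers have norm at most $0.7$.

The vectors $Gx_i^s=e_i+s\tau e_0$ have squared norm $1+\tau^2$, and their outer products sum to $2I$. By (7), the images of the $y$-columns are shorter once $\eta$ is small, uniformly over (6). By Lemma 1 the optimal ellipsoid is a ball. The selection phase is therefore plain SPA on $GA$.

**Passage to a limit.** Suppose the property fails along a sequence $\eta\to0$. Pass to a subsequence on which $(b,t)$ converges, and on which SPA chooses the same ordered list of frame columns before its first choice outside the frame. This list has at most $r$ members. From now on, $(b,t)$ denotes the limit, which satisfies (8).

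At $\eta=0$, the members of the list are linearly independent, and each has the largest residual in the frame at its turn. This follows by induction along the list. Residuals converge as long as the earlier limit columns are independent, and the largest limit residual is positive because the $Gx_i^s$ span $\mathbb R^k$.

If an index $i$ were absent from the list, the limit residual of $Gx_i^{+1}$ after the list would be at least $1>0.7$. No column outside the frame could then be chosen next. Hence the list contains each index exactly once, and $f$ is chosen in step $k$.

**The order of the choices.** Let $\mathcal J$ be the set of indices used in an initial part of the list. The corresponding limit columns are multiples of $e_j+\theta_j\tau e_0$, where $\theta_j\in\{\pm1,\pm\theta\}$. Define
$$n=e_0-\tau\sum_{j\in\mathcal J}\theta_je_j,\qquad u=\|n\|^{-2},\qquad\phi=t-\sum_{j\in\mathcal J}\theta_jb_j.$$
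Let $R$ be the orthogonal projector onto the complement of these limit columns. Then $Re_0=un$, and $Re_i=e_i$ for $1\le i\le r$ with $i\notin\mathcal J$. Moreover, $n^\top Gf$ tends to $\tau\phi$.

For $i\notin\mathcal J$, the squared limit residuals of an $x$-column and a $y$-column with index $i$ are, respectively,
$$1+\tau^2u\qquad\text{and}\qquad\lambda_i^2(1+\theta^2\tau^2u).$$
Initially $u=1$, so by (7) the first choice is some $x_{i_0}^{s_0}$. Afterwards $u\le1/(1+\tau^2)$. By (7), the rest of the list consists of $y$-columns in increasing order of index.

**The signs of the choices.** Consider the step that chooses a $y$-column with index $i$. The earlier choices differ from their limits by $o(\eta_i)$, so the actual projector is $R+o(\eta_i)$. The squared residual of $Gy_i^{s,s'}$, divided by $\lambda_i^2$, is therefore
$$1+\theta^2\tau^2u+2\eta_i\,s'\bigl(b_i+s\theta\tau^2u\phi\bigr)+o(\eta_i).$$
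The chosen pair $(s,s')$ must maximize the coefficient of $\eta_i$. Thus $s'b_i=|b_i|$ and $ss'\phi=|\phi|$, which gives $sb_i\phi\ge0$.

The step replaces $\phi$ by $\phi-s\theta b_i$. It therefore replaces $|\phi|$ by $\bigl||\phi|-\theta|b_i|\bigr|$. In other words, each choice moves $\phi$ toward zero, as the feedback does in sigma-delta quantization.

After the first choice, $|\phi|\le|t|+|b_{i_0}|$. At the end of the list, induction and (8) give
$$|\phi|\le\max\bigl\{\|b\|_\infty,\ |t|+2\|b\|_\infty-\theta\|b\|_1\bigr\}\le3/4.$$

**The last step.** The limit residual of a column $p$ is now $|n^\top p|/\|n\|$. For $Gf$, the numerator is $\tau|\phi|\le3\tau/4$. For $Gx_{i_0}^{-s_0}$, it is $2\tau$. So $f$ cannot be chosen in step $k$, which is a contradiction. ∎

### 6.2 An Example of Rank $k$

The first example handles the parameter ranges in which the threshold has order $k^{-1/2}$.

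**Lemma 4.** *For $m\ge12k$, there is a noisy separable $A$ of rank $k$, with basis $F$ and noise level $8/\sqrt k$, such that the selection phase on $Q^\top A$ misses $f_k$ whenever $Q$ is an orthonormal basis for the range of $A$.*

*Proof.* Take $c_i=e_i$, $g=e_0/(2\sqrt r)$ and $f=e_k$, so that $z^0=e_k-v/4$. Let $A'$ consist of the frame, $f$ and zero columns.

The matrix $E=I+4z^0v^\top$ has rank $k$ and annihilates $z^0$. It fixes $e_0$ and $e_k$, and it moves each of $e_1,\dots,e_r$ by $\sqrt{17/r}$. Put $A=EA'$, and assign the weight vector $e_i$ to the frame columns with index $i$. For small $\xi$, the noise level is at most $5/\sqrt r\le8/\sqrt k$.

Since $A'$ has full row rank, $A$ and $E$ have the same range. The kernel of $Q^\top E$ is therefore spanned by $z^0$. Apply Proposition 4 to $A'$ with $G=Q^\top E$. ∎

### 6.3 All Accurate Compressions

*Proof of Theorem 3(b).* First suppose that $m<10^4\alpha^2k$. If $\alpha^2\le2$, then $m<2\cdot10^4k$. If $\alpha^2>2$, then $m<2\cdot10^4\beta^2k$. In both cases $\epsilon^*_\alpha\ge k^{-1/2}/142$. Lemma 4 then applies, because an accurate compression of a matrix of rank $k$ must span its range.

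Now suppose that $m\ge10^4\alpha^2k$. Put
$$\epsilon=30\max\bigl\{m^{-1/2},(\beta^2/(km))^{1/4}\bigr\}=30\epsilon^*_\alpha\le3/\sqrt k.$$
Take $c_i=e_i$, $g=\epsilon e_0/2$ and $f=e_k$. The columns of $A$ are:

- the frame and $f$;
- for each $1\le i\le r$, $\mu=\lfloor m/(4r)\rfloor\ge m/(5r)$ copies of the noiseless mixture $h_i=\frac14(e_i+b^0_ie_k)$;
- copies of $g/2$, with weight vector zero, in all the remaining positions, which number at least $m/2$.

The last two kinds are fillers. For $\xi\le\epsilon/2$, the noise level is $\epsilon$. Every column other than $f$ has weight at most $1/16$ on $f_k$.

Let $z$ be a unit vector spanning the kernel of $Q^\top$. Then $Q$ is $\alpha$-accurate exactly when
$$z^\top Kz\le\alpha^2\lambda_{\min}(K),\qquad K=AA^\top. \tag{9}$$
By Proposition 4, it suffices to show that every such $z$ spans an admissible line. We verify this, with strict inequalities in (6), for the limit matrix in which $y_i^{s,s'}=x_i^s$. Compactness of the unit sphere then gives it for all small $\xi$.

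For the limit matrix, $e_0$ is an eigenvector of $K$ with eigenvalue $K_{00}\ge m\epsilon^2/32$. Since $h_i^\top z^0=0$ for $z^0=e_k-v/4$,
$$\lambda:=\lambda_{\min}(K)\le\frac{1+6/16}{1+1/16}<1.3.$$
Using $K\succeq\mu\sum_ih_ih_i^\top$ in (9), we obtain
$$\Bigl(\sum_{i=1}^r(z_i+b^0_iz_k)^2\Bigr)^{1/2}\le\bigl(104\alpha^2r/m\bigr)^{1/2}\le0.102. \tag{10}$$

Next, $z^\top Kz\ge\lambda+(K_{00}-\lambda)z_0^2$. Since $m\epsilon^2\ge900$, we have $K_{00}-\lambda\ge m\epsilon^2/34$. Thus (9) also gives
$$|z_0|\le\frac{7\beta}{\epsilon\sqrt m}\le\frac{7\epsilon\sqrt k}{900}\le0.024. \tag{11}$$

If $|z_k|<0.9$, then (10) and (11) would give $\|z\|^2<0.81+0.327^2+0.024^2<1$. Hence $|z_k|\ge0.9$. The vector $z/z_k$ has the form in (6), with $b_i=-z_i/z_k$ and $t=-2z_0/(\epsilon z_k)$. Finally,
$$\|b-b^0\|\le\frac{0.102}{0.9}<\frac18,\qquad|t|\le\frac{14\sqrt k}{810}<\frac{\sqrt r}{16}.\qquad∎$$

### 6.4 The SPA Based Compression

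For Algorithm 1, we arrange that Step 1 finds all the endmembers and that the power steps then move the kernel onto an admissible line.

*Proof of Theorem 2(b).* On a matrix of rank $k$, Step 2 of Algorithm 1 returns a basis for the range. Lemma 4 therefore covers the cases $q=0$ and $3000\epsilon_q>1$. So assume $q\ge1$ and $\epsilon:=3000\epsilon_q\le1$.

Put $a=\min\{1,\epsilon\sqrt r/2\}$. Then $a\ge\epsilon/2$, and
$$m\epsilon^2\ge3000^2a^{-2/q}. \tag{12}$$
For $a=1$, this follows from $\epsilon_q\ge m^{-1/2}$. For $a<1$, it follows from $(m\epsilon^2)^qa^2\ge km^q\epsilon^{2q+2}/8=3000^{2q+2}/8$.

Take $g=ae_0/(2\sqrt r)$, $c_i=e_i+g$ and $f=e_k$. Then
$$x_i^{-1}=e_i,\qquad x_i^{+1}=e_i+\frac a{\sqrt r}e_0,\qquad z^0=e_k-\frac v4-\frac a8e_0.$$
We first describe the limit matrix, in which $y_i^{s,s'}=x_i^s$.

**The fillers.** The vector $n=e_0-av$ is normal to $x_1^{+1},\dots,x_r^{+1},f$. Let $\hat n$ and $\hat z$ be the normalizations of $n$ and $z^0$, and let $\psi$ be the angle between them. We have $n^\top z^0=a/8$, $\|n\|^2\le2$ and $\|z^0\|^2\le69/64$. Hence $\cos^2\psi\ge a^2/140$.

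On $\mathcal E=\operatorname{span}\{e_0,v,e_k\}$, define
$$M=I+\hat n\hat n^\top-\hat z\hat z^\top.$$
This is the extremal configuration for the Kantorovich inequality. It satisfies $M\hat z=(\cos\psi)\hat n$, and its eigenvalues are $1$ and $1\pm\sin\psi$. Its condition number is therefore at most $4/\cos^2\psi\le560/a^2$.

Let $K_0$ be the sum of the outer products of the frame columns and $f$. It equals $6I$ on $\mathcal E^\perp$. On $\mathcal E$, it equals
$$3vv^\top+3(v+ae_0)(v+ae_0)^\top+e_ke_k^\top\preceq9I.$$
The operator
$$B=9\bigl(M/\lambda_{\min}(M)\bigr)^{1/q}-K_0|_{\mathcal E}$$
is thus positive semidefinite, and $\|B\|\le5040\,a^{-2/q}$.

There are $m-6r-1\ge m/2+5$ unused columns. Give each of three orthonormal eigenvectors of $B$ at least $m/6$ identical columns, scaled so that all their outer products sum to $B$. These columns have weight vector zero. By (12), each of them, say $p$, satisfies
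$$\|p\|^2\le30240\,a^{-2/q}/m\le(\epsilon/16)^2.$$

In the basis $c_1,\dots,c_r,\sqrt r\,g,f$, the coefficient of $\sqrt r\,g$ in $p$ is $2p_0/a-v^\top p$. The other coefficients are $p_1,\dots,p_k$. Hence $\|p\|_*\le4\|p\|/a\le1/2$, so these columns are fillers.

By construction, $K=AA^\top$ is positive definite and
$$K^qz^0\ \text{is parallel to}\ n. \tag{13}$$

**The run of the algorithm.** Consider Step 1 on the limit matrix. Suppose that only columns $x_j^{+1}$ have been chosen so far and that the index $i$ is unused. Then $x_i^{+1}$ has residual greater than one. Copies of chosen columns have residual zero, and all columns not of the form $x_j^{+1}$ have norm at most one. So the first $r$ choices are one copy of each $x_i^{+1}$. The last choice is $f$, which is the only column whose residual is still one.

Apart from ties among the columns $x_i^{+1}$, all these comparisons are strict. For small $\xi$, every run on the perturbed matrix therefore chooses $f$ and, for each $i$, one column within $\xi$ of $x_i^{+1}$.

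The kernel of $Q^\top$ is that of $A(\mathcal I_0)^\top(AA^\top)^q$. By (13), it tends to the line through $z^0$ as $\xi\to0$, so it is admissible for small $\xi$. Taking also $\xi\le\epsilon/2$ makes the noise level $\epsilon$. By Proposition 4, the selection phase does not choose $f$, which is the only column with positive weight on $f_k$. ∎

## 7 Summary and Future Research

For $k\ge2$ and $m\ge12k$, we have found the column-wise noise threshold of the modified PSPA at bounded condition number, and the best threshold compatible with any prescribed spectral accuracy. A constant-factor accurate projection can improve on the SVD, from $m^{-1/2}$ to $(km)^{-1/4}$. No such projection, followed by the selection phase, can tolerate a noise level independent of $m$.

Three questions remain.

- Theorem 2(a) inherits the condition $\epsilon=O(1/(\kappa^2\sqrt k))$ from SPA. We have not determined the threshold of Algorithm 1 when this condition is the more restrictive one.
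- Our examples have a rare endmember and carefully aligned noise, and they rely on very small differences between columns. The thresholds for independent noise with unequal band variances may depend differently on $k$.
- The selection phase works in exactly $k$ dimensions. One could also compress to more than $k$ dimensions and use a selection method suited to them. We do not know how few additional dimensions would then remove the dependence on $m$.

## Appendix. Proof of Lemma 2

For $s\in[0,1]$, put $P_s=W+s(P-W)$. Its submatrix on $\mathcal I^*$ is within $\sqrt k\,\delta\le c_0$ of the identity, so $P_s$ has rank $k$. Let $D_s$ be the square root of the optimal $L$ for $P_s$. It is continuous in $s$, and $D_0=I$ by Lemma 1.

We prove the following claim: *if the singular values of $D_s$ lie in $[1/2,2]$, then they are all $1+O(\sqrt k\,\delta)$.* For small $c_0$, continuity then keeps them in $[1/2,2]$ for every $s$.

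Fix $s$ and write $D=D_s$. Let $p_i$ be the columns of $P_s$, and let $u_i$ be the weights from Lemma 1. Feasibility at the columns in $\mathcal I^*$ gives $\|De_j\|\le1+2\delta$.

Suppose that $u_i>0$. Then $\|Dp_i\|=1$, so $\|Dw_i\|\ge1-2\delta$. Let $\zeta$ be the random vector that equals $e_j$ with probability $(w_i)_j$ and equals zero otherwise. Its mean is $w_i$, and
$$\mathbb E\|\zeta-w_i\|^2\le4\bigl(\mathbb E\|D\zeta\|^2-\|Dw_i\|^2\bigr)\le32\delta.$$
For an independent copy $\zeta'$, the left side equals $\frac12\mathbb E\|\zeta-\zeta'\|^2$, which is at least $\frac12\Pr(\zeta\ne\zeta')$. Hence some value of $\zeta$ has probability at least $1-64\delta$. That value is not zero, because $\|Dw_i\|\ge1-2\delta$. Calling it $e_{j(i)}$, we obtain
$$\|p_i-e_{j(i)}\|\le129\delta. \tag{14}$$

Let $\Gamma$ and $\Gamma_0$ have columns $\sqrt{u_i}\,p_i$ and $\sqrt{u_i}\,e_{j(i)}$, respectively, for the indices with $u_i>0$. Lemma 1 and (14) give
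$$\Gamma\Gamma^\top=D^{-2},\qquad\|\Gamma-\Gamma_0\|\le129\sqrt k\,\delta.$$
The rows of $\Gamma_0$ are orthogonal, with squared norms $d_j=\sum_{j(i)=j}u_i$. We bound these from both sides. First,
$$1\le\|De_j\|\,\|D^{-1}e_j\|\le(1+2\delta)\bigl(\sqrt{d_j}+129\sqrt k\,\delta\bigr).$$
Second, since $\sum_iu_i(Dp_i)(Dp_i)^\top=I$, inequality (14) gives
$$(1+2\delta)^2\ge\|De_j\|^2\ge\sum_{j(i)=j}u_i\langle Dp_i,De_j\rangle^2\ge d_j(1-258\delta)^2.$$
Thus $\sqrt{d_j}=1+O(\sqrt k\,\delta)$. The same estimate holds for the singular values of $\Gamma$, which are those of $D^{-1}$. This proves the claim.

Finally, $D_1P$ is noisy separable with basis $D_1$. This basis has condition number at most $4$, and the noise level is at most $4\delta$. For small $c_0$, Theorem 1 applies and gives $\|w_{i_j}-e_j\|=O(\delta)$ for all $j$. Decreasing $c_0$ if necessary makes this at most $1/10$. ∎

## References

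[1] A. Abdullah, A. Andoni, R. Kannan and R. Krauthgamer. Spectral approaches to nearest neighbor search. *Proceedings of FOCS*, 2014.

[2] G. Barbarino and N. Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195.

[3] N. Gillis and W.-K. Ma. Enhancing pure-pixel identification performance via preconditioning. *SIAM J. Imaging Sci.* 8, 2015.

[4] N. Gillis and S. A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 2014.

[5] N. Gillis and S. A. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. *SIAM J. Optim.* 25, 2015.

[6] T. Mizutani. Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem. *Linear Algebra Appl.* 497, 2016.

[7] T. Mizutani and M. Tanaka. Efficient preconditioning for noisy separable NMFs by successive projection based low-rank approximations. arXiv:1710.00387.

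[8] M. Tepper and G. Sapiro. Compressed nonnegative matrix factorization is fast and accurate. *IEEE Trans. Signal Process.* 64, 2016.

[9] M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms.* SIAM, 2016.

[10] K. Varadarajan, S. Venkatesh, Y. Ye and J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.* 36, 2007.
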